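# Sharp Bounds for the Number of Operators in Generalized Vector Quasi-variational-like Inequalities with Continuous Set-valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study how many operators from $T(\bar x)$ are needed to verify a generalized vector quasi-variational-like inequality against all test points. We work under the hypotheses of the existence theorem of Gao and Feng and assume that $T$ is also lower semicontinuous. Suppose that the components of each value of $T$ are rationally acyclic and that their number lies in a finite set $\mathcal N$. We prove that some solution needs at most $h$ operators, where $h$ is the largest integer such that $\mathcal N$ has at least $h$ members not less than $h$. If $1\in\mathcal N$, this bound is optimal on every compact convex subset of a Hilbert space whose affine dimension is at least $2h$. For arbitrary compact values on a set of finite dimension $d\ge1$, the optimal bound is $d$. The corresponding fixed point theorems extend a theorem of O'Neill on convex domains.

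**Key words:** generalized vector quasi-variational-like inequality, strong solution, continuous set-valued mapping, acyclic component, partition lattice

**2020 MR subject classification:** 49J40, 54C60, 47H10, 55M20

## 1 Introduction

The theory of vector variational inequalities goes back to Giannessi[1]. For problems governed by a set-valued mapping $T$, existence theorems without monotonicity were obtained by Peng and Rong[2], Xiao *et al.*[3] and Gao and Feng[4], among others. The theorem of [4] allows nonconvex values, but the operator $\bar s\in T(\bar x)$ in its conclusion may change with the test point. One would prefer a strong solution, for which one operator serves all test points. Strong solutions are usually obtained for convex or contractible values (see, for example, [5]), by the fixed point theorems of Kakutani or of Eilenberg and Montgomery[6].

Continuity of $T$ does not replace these assumptions. Strother[7] found a continuous set-valued mapping of the disc without fixed points. O'Neill[8] proved that fixed points do exist if each value has either one or $m$ acyclic components, with $m$ fixed, and noted that other patterns of cardinalities admit counterexamples. For further results on nonacyclic values, see [9–10]. In dimension $d$, the theorems of Kakutani and Carathéodory give a point that is a convex combination of $d+1$ points of its image; Bárány and Karasev[11] proved a colorful version of this fact.

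In this paper, we ask how many operators are needed when $T$ is continuous. If the values have acyclic components whose number ranges over a finite set $\mathcal N$, we obtain the bound $h(\mathcal N)$, the Hirsch index of $\mathcal N$, in every dimension. O'Neill's hypothesis is exactly $h(\mathcal N)=1$. For at most $b$ components the bound is $\lceil b/2\rceil$, whereas upper semicontinuous mappings may need $b$ operators. For arbitrary compact values in finite dimension $d\geq 1$, we obtain the bound $d$. We then show that the second bound is optimal, and that the first is optimal when $1\in\mathcal N$ and the dimension is at least $2h(\mathcal N)$. To our knowledge, the bound $h(\mathcal N)$ for $h(\mathcal N)\ge2$ and the counterexamples for two or more operators are new.

Several ideas come from earlier work. The upper bounds use the fibrewise join, as in [11], and its symmetric form, studied by Kallel and Karoui[12]. Constraints and escaping sequences are handled as in [2, 4]. Lemma 4.1 refines the approximation of compact sets by finite sets of Curtis and Nhu[13], and Lemma 4.4 is related to the connectivity of finite subset spaces (see [14]). The deletion–contraction step in Lemma 4.2 follows Everitt and Turner[15], and Lemma 4.3 is an affine analogue of a theorem of Moore[16].

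## 2 Preliminaries

Let $X$ be a nonempty convex subset of a real Hausdorff topological vector space $E$, and let $Z$ be a locally convex space. The space $L(E,Z)$ of continuous linear operators carries any Hausdorff topology, for instance the $\sigma$-topology of [4]. We write $\dim X$ for the affine dimension of $X$, and $\mathrm{co}_rS$ for the set of convex combinations of at most $r$ points of $S$.

Let $T:X\to2^{L(E,Z)}$, $D:X\to2^X$, $C:X\to2^Z$, $A:L(E,Z)\to2^{L(E,Z)}$ and $H:X\times X\to2^Z$ have nonempty values, and let $\eta:X\times X\to E$. Put
$$\Phi(s,x,y)=\langle As,\eta(y,x)\rangle+H(x,y).$$
The generalized vector quasi-variational-like inequality problem (GVQVLIP) of [4] asks for $\bar x\in D(\bar x)$ such that each $y\in D(\bar x)$ admits some $\bar s\in T(\bar x)$ with
$$\Phi(\bar s,\bar x,y)\nsubseteq-\mathrm{int}\,C(\bar x).\tag{2.1}$$
We call $\bar x$ an *$r$-strong solution* if there are $s_1,\dots,s_r\in T(\bar x)$ such that $\bar s$ can always be chosen among them. Two special cases are of interest.

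(i) The $1$-strong solutions are the strong solutions.

(ii) Let $X$ be a compact convex subset of a Hilbert space $E$, and let $F:X\to2^X$. Take $Z=\mathbb R$ and $L(E,Z)=E$ with the norm topology. Let $C\equiv[0,\infty)$, $D\equiv X$, $A=\mathrm{id}$, $H\equiv\{0\}$, $\eta(y,x)=y-x$ and $T(x)=x-F(x)$. Then
$$\bar x\text{ is an }r\text{-strong solution}\iff\bar x\in\mathrm{co}_rF(\bar x).\tag{2.2}$$
Indeed, let $a_1,\dots,a_r\in F(\bar x)$. If $\bar x$ lies in their convex hull, the numbers $\langle\bar x-a_i,y-\bar x\rangle$ cannot all be negative. Otherwise they are all negative when $y$ is the point of this hull nearest to $\bar x$.

We shall use the following definitions and lemmas.

**Definition 2.1**[3–4] The mapping $H$ is generalized vector $0$-diagonally convex in the second argument if $\sum_i\alpha_iH(x,y_i)\nsubseteq-\mathrm{int}\,C(x)$ for every convex combination $x=\sum_i\alpha_iy_i$ of points of $X$.

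**Definition 2.2**[2,4] Let $X$ be the union of an increasing sequence of compact sets $X_n$. A sequence in $X$ is escaping if each $X_n$ contains only finitely many of its terms.

**Definition 2.3** A set-valued mapping is continuous if it is both upper and lower semicontinuous. A compact space is acyclic if it has the rational Čech cohomology of a point. Let $\mathcal N$ be a nonempty finite set of positive integers. A compact-valued mapping is of type $\mathcal N$ if the components of each value are acyclic and their number belongs to $\mathcal N$. We put
$$h(\mathcal N)=\max\{h:\ \mathcal N\text{ has at least }h\text{ members}\ge h\}.$$

Equivalently, $h(\mathcal N)$ is the least $r$ such that at most $r$ members of $\mathcal N$ exceed $r$.

For a compact Hausdorff space $S$, let $B_r(S)$ be the compact space of probability measures on $S$ supported on at most $r$ points, with the weak* topology. By $H_c^*$ we denote rational sheaf cohomology with compact supports of locally compact Hausdorff spaces. We use freely its Künneth formula and its exact sequence for a closed subset and the open complement.

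**Lemma 2.1**[17] (i) *If a finite group $G$ acts on $Y$, then $H_c^*(Y/G)\cong H_c^*(Y)^G$. A covering with $m\ge1$ sheets induces an injection on $H_c^*$.*

(ii) *For a continuous map $p:Y\to Y'$, there is a spectral sequence $H_c^i(Y';\mathcal H^j)\Rightarrow H_c^{i+j}(Y)$, where the sheaf $\mathcal H^j$ has stalks $H_c^j(p^{-1}(y))$. In particular, a proper surjection with acyclic fibres induces an isomorphism on $H_c^*$.*

For a finite set $I$, let $\Pi(I)$ be the poset of its partitions, where $\pi\le\pi'$ means that $\pi'$ refines $\pi$. We identify a partition with its set of blocks, so that $|\pi|$ is the number of blocks.

**Lemma 2.2**[18] *Let $\pi\in\Pi(I)$, and let $\mathcal M$ be a set of $t\ge0$ integers strictly between $|\pi|$ and $|I|$. Then the order complex of $\{\pi'>\pi:|\pi'|\in\mathcal M\}$ has reduced homology, over any field, only in degree $t-1$.*

## 3 Existence Results

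In this section, we prove a coincidence lemma and deduce from it the existence of $r$-strong solutions.

**Lemma 3.1** *Let $\Delta\subset\mathbb R^d$, $d\ge1$, be nonempty, compact and convex. Let $S$ be a compact Hausdorff space, and let $T:\Delta\to2^S$ be continuous with nonempty compact values. Suppose that either*

(a) *$T$ is of type $\mathcal N$ and $r=h(\mathcal N)$; or*

(b) *$r=d$.*

*Put $\Omega=\{(x,\mu):x\in\Delta,\ \mu\in B_r(T(x))\}$. Then for every continuous $g:\Omega\to\Delta$, there is $(x,\mu)\in\Omega$ with $g(x,\mu)=x$.*

*Proof.* Suppose not. Extend $T$ and $g$ to all $x\in\mathbb R^d$ by the metric projection onto $\Delta$. We still have $g(x,\mu)\ne x$ everywhere.

For a nonempty compact $S'\subseteq S$, let $\mathrm{cone}(S')=\{t\delta_s:t\ge0,\ s\in S'\}$. This is the open cone over $S'$, so $H_c^j(\mathrm{cone}(S'))=\widetilde H^{j-1}(S')$. Consider the locally compact spaces
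$$Y_k=\{(x,c_1,\dots,c_k):x\in\mathbb R^d,\ c_i\in\mathrm{cone}(T(x))\},\qquad 0\le k\le r.$$
We identify $Y_{k-1}$ with the closed subset $c_k=0$ of $Y_k$, and write $Y_k|U$ for the part of $Y_k$ over $U\subseteq\mathbb R^d$.

Define $\Psi:Y_r\to\mathbb R^d$ by
$$\Psi(x,c_1,\dots,c_r)=x+t\,(x-g(x,\mu)),\qquad\text{where }c_1+\dots+c_r=t\mu,\quad\mu\in B_r(T(x)).$$
This map is continuous, also at $t=0$, because $|g|\le R$ for some $R>0$. If $|x|\ge2R$, then $\langle\Psi,x/|x|\rangle\ge|x|+tR$. If $|x|\le2R$, compactness gives $|x-g|\ge c>0$, so $|\Psi|\ge ct-2R$. Thus $\Psi$ is proper.

Let $u$ generate $H_c^d(\mathbb R^d)$, and put $\xi=\Psi^*u\in H_c^d(Y_r)$. The class $\xi$ is invariant under the symmetric group $\mathfrak S_r$, and
$$\xi|_{Y_0}=u\ne0.\tag{3.1}$$
To contradict (3.1), we use the following consequence of continuity.

$(*)$ If disjoint open sets $O_1,\dots,O_m$ cover $T(x)$ and all meet $T(x)$, then the same holds for $T(x')$ when $x'$ is near $x$.

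*Case* (a). Let $m(x)$ be the number of components of $T(x)$. By $(*)$, the function $m$ is lower semicontinuous. Put $U_r=\{x:m(x)>r\}$ and $M=\mathbb R^d\setminus U_r$.

For $x\in M$, the space $H_c^*(\mathrm{cone}(T(x)))$ is concentrated in degree $1$ and has dimension $m(x)-1<r$. Since the degree is odd, the $\mathfrak S_r$-invariants in its $r$th tensor power are the alternating tensors, and these vanish. Applying Lemma 2.1 to $(Y_r|M)/\mathfrak S_r\to M$, we get $H_c^*(Y_r|M)^{\mathfrak S_r}=0$. Hence $\xi$ vanishes on $Y_r|M$ and comes from $H_c^d(Y_r|U_r)$.

For $k=r,\dots,1$, let $M_k$ be the subset of $U_k$ on which $m$ takes its least value, and put $U_{k-1}=U_k\setminus M_k$. Here $M_k=\emptyset$ if $U_k=\emptyset$. Each $M_k$ is closed in $U_k$. Since at most $r$ members of $\mathcal N$ exceed $r$, we have $U_0=\emptyset$. We claim that
$$\text{the restriction }H_c^*(Y_k|M_k)\to H_c^*(Y_{k-1}|M_k)\text{ is zero.}\tag{3.2}$$

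Put $Y=Y_{k-1}|M_k$, and let $q:\widetilde Y\to Y$ be the proper projection whose fibre over $(x,c_1,\dots,c_{k-1})$ is $T(x)$. As $m$ is constant on $M_k$, property $(*)$ labels the components of these fibres locally. Thus $q$ is a proper surjection with acyclic fibres followed by a finite covering, and $q^*$ is injective by Lemma 2.1. The space $Y_k|M_k$ is the open mapping cylinder of $q$. Its connecting homomorphism
$$H_c^j(Y)\to H_c^{j+1}(\widetilde Y\times(0,\infty))\cong H_c^j(\widetilde Y)$$
is $\pm q^*$, and (3.2) follows by exactness.

Suppose that $\xi|_{Y_k}$ comes from a class on $Y_k|U_k$. By (3.2), the restriction of this class to $Y_{k-1}|U_k$ vanishes on $Y_{k-1}|M_k$. Therefore $\xi|_{Y_{k-1}}$ comes from a class on $Y_{k-1}|U_{k-1}$. After $r$ steps we obtain $\xi|_{Y_0}=0$, contrary to (3.1).

*Case* (b). Let $\mathcal L$ be the sheaf $\mathcal H^1$ of $Y_1\to\mathbb R^d$. Its stalk at $x$ is the space of locally constant rational functions on $T(x)$ modulo constants. For $Y_d\to\mathbb R^d$, the Künneth formula gives $\mathcal H^j=0$ for $j<d$ and $\mathcal H^d=\mathcal L^{\otimes d}$. Hence $H_c^d(Y_d)$ is the space of compactly supported sections of $\mathcal L^{\otimes d}$.

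Near any $x$, a section is represented by one tensor in $(\mathbb Q^m/\mathbb Q)^{\otimes d}$, for suitable sets $O_1,\dots,O_m$ as in $(*)$. By $(*)$, the map $\mathbb Q^m/\mathbb Q\to\mathcal L_{x'}$ is injective for all $x'$ near $x$. So the support of a section is open. A compact open subset of $\mathbb R^d$ is empty. Thus $\xi=0$, again contrary to (3.1). $\square$

**Theorem 3.1** *Let $T$ be continuous with compact values. Assume that*

(A$_1$) *$X$ is the union of an increasing sequence of nonempty compact convex sets $X_n$;*

(A$_2$) *$D$ has convex values, the set $\{x\in X_n:y\in D(x)\}$ is open in $X_n$ for all $y$ and $n$, and $W=\{x:x\in D(x)\}$ is closed in $X$;*

(A$_3$) *each $C(x)$ is a closed convex pointed cone with nonempty interior, and $x\mapsto Z\setminus(-\mathrm{int}\,C(x))$ has closed graph;*

(A$_4$) *$\eta$ is affine in the first argument, $\eta(x,x)=0$, $H$ is generalized vector $0$-diagonally convex in the second argument, and each $\Phi(\cdot,\cdot,y)$ is upper semicontinuous with compact values;*

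(A$_5$) *for every escaping sequence with $x_n\in X_n$, there are $m$ and $z\in D(x_m)\cap X_m$ such that $\Phi(s,x_m,z)\subseteq-\mathrm{int}\,C(x_m)$ for all $s\in T(x_m)$.*

*Then GVQVLIP has an $r$-strong solution in each of the following cases:*

(a) *$T$ is of type $\mathcal N$ and $r=h(\mathcal N)$;*

(b) *$1\le r=\dim X<\infty$.*

*Proof.* Put $P(x,s)=\{y\in X:\Phi(s,x,y)\subseteq-\mathrm{int}\,C(x)\}$. We first show that $x\notin\mathrm{co}\,P(x,s)$. Suppose that $x=\sum\alpha_iy_i$ is a convex combination of points $y_i\in P(x,s)$. For $a\in As$ and arbitrary $z_i\in H(x,y_i)$, we have
$$\sum\alpha_iz_i=\sum\alpha_i\big(\langle a,\eta(y_i,x)\rangle+z_i\big)\in-\mathrm{int}\,C(x).$$
This contradicts the diagonal convexity of $H$. Also, the set $\{(x,s):y\in P(x,s)\}$ is open for each $y$, by (A$_3$), (A$_4$) and the tube lemma.

The sets $T(X_n)$ are compact, and so are
$$\Omega_n=\{(x,\mu):x\in X_n,\ \mu\in B_r(T(x))\}.$$
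On their union, define
$$Q(x,\mu)=\big\{y\in X:\mu(\{s:y\in P(x,s)\})>1-1/r\big\},$$
$$G(x,\mu)=\begin{cases}D(x)\cap Q(x,\mu),&x\in W;\\ D(x),&x\notin W.\end{cases}$$
Some atom $s$ of $\mu$ has mass at least $1/r$, and for this atom $Q(x,\mu)\subseteq P(x,s)$. Consequently,
$$x\notin\mathrm{co}\,G(x,\mu).\tag{3.3}$$
For fixed $y$, the mass in the definition of $Q$ is lower semicontinuous in $(x,\mu)$, being the $\delta_x\otimes\mu$-measure of an open set. With (A$_2$), this shows that $G^{-1}(y)\cap\Omega_n$ is open in $\Omega_n$.

Next, we show that for each $n$ there is $(x_n,\mu_n)\in\Omega_n$ with
$$G(x_n,\mu_n)\cap X_n=\emptyset.\tag{3.4}$$
Otherwise, finitely many sets $G^{-1}(y_i)$ with $y_i\in X_n$ cover $\Omega_n$. A subordinate partition of unity gives a continuous map $g$ from $\Omega_n$ to the polytope $\Delta=\mathrm{co}\{y_i\}$, with $g(x,\mu)\in\mathrm{co}\,G(x,\mu)$. Lemma 3.1, applied to $T|_\Delta$, contradicts (3.3).

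The sequence $\{x_n\}$ is not escaping, since the point $z$ in (A$_5$) would violate (3.4). Hence a subsequence of $\{(x_n,\mu_n)\}$ lies in one $\Omega_N$ and has a cluster point $(\bar x,\bar\mu)$ there. Each $y\in X$ lies outside $G(x_n,\mu_n)$ for large $n$. By openness of the lower sections, $G(\bar x,\bar\mu)=\emptyset$.

As $D(\bar x)\ne\emptyset$, it follows that $\bar x\in W$ and $D(\bar x)\cap Q(\bar x,\bar\mu)=\emptyset$. Thus, for each $y\in D(\bar x)$, one of the at most $r$ atoms of $\bar\mu$ satisfies (2.1). $\square$

**Remark 3.1** Conditions (A$_1$)–(A$_5$) follow from the hypotheses of Theorem 3.1 in [4]. In case (a), we get a strong solution for $\mathcal N=\{1,m\}$, a $2$-strong solution for $\mathcal N=\{1,m,m'\}$, and a $\lceil b/2\rceil$-strong solution for $\mathcal N=\{1,\dots,b\}$.

**Theorem 3.2** *Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $F:X\to2^X$ be continuous with nonempty compact values. Suppose that $F$ is of type $\mathcal N$ and $r=h(\mathcal N)$, or that $1\le r=\dim X<\infty$. Then $\bar x\in\mathrm{co}_rF(\bar x)$ for some $\bar x\in X$.*

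*Proof.* Let $\beta:B_r(X)\to X$ be the barycenter map. For each convex neighborhood $U$ of $0$, the Schauder projection is a continuous map $p$ from $X$ into a polytope $\Delta\subseteq X$, with $p(z)-z\in U$ for all $z$. Apply Lemma 3.1 to $F|_\Delta$ and $g(x,\mu)=p(\beta(\mu))$. It shows that the compact set $\{x-\beta(\mu):x\in X,\ \mu\in B_r(F(x))\}$ meets $U$. Hence this set contains $0$. $\square$

**Remark 3.2** Lower semicontinuity is needed for both bounds. On the standard simplex in $\mathbb R^b$, put $F(x)=\{e_i:x_i=\min_jx_j\}$. This mapping is upper semicontinuous, and its values have at most $b$ points. Only the barycenter satisfies $x\in\mathrm{co}\,F(x)$, and it needs all $b$ points.

## 4 Nonexistence Results

In this section, we prove that the bounds of Section 3 are optimal. Let $X$ be a nonempty compact convex subset of a Hilbert space. Let $\mathcal K(X)$ be the space of its nonempty compact subsets, with the Hausdorff metric $d_H$. Let $\mathcal F(X)$ be the space of continuous maps $X\to\mathcal K(X)$, which is complete in the uniform metric. Put
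$$\mathcal F_r(X)=\{F\in\mathcal F(X):x\notin\mathrm{co}_rF(x)\text{ for all }x\in X\}.$$
For $F\in\mathcal F(X)$, special case (ii) of Section 2 satisfies (A$_1$)–(A$_5$) with $X_n=X$. By (2.2), each member of $\mathcal F_r(X)$ gives a problem without $r$-strong solutions.

**Lemma 4.1** *Let $Y$ be a compact metric space and $F:Y\to\mathcal K(X)$ be continuous. Let $O\subseteq Y\times X$ be closed, and suppose that each nonempty section $O(y)$ is covered by finitely many finite-dimensional affine subspaces of dimension at most $\dim X-2$. Then $F$ is a uniform limit of continuous finite-valued maps $F':Y\to\mathcal K(X)$ whose graphs miss $O$. If $Y=X$ is a polytope, these graphs can be taken to be polyhedra.*

*Proof.* A finite-dimensional affine subspace of dimension less than $\dim X$ meets $X$ in a nowhere dense set. Hence $X\setminus O(y)$ is dense in $X$. Moreover, any two of its points $a,b$ are joined in it by a broken line $[a,c]\cup[c,b]$ with $c$ arbitrarily near $a$. It suffices to choose $c$ outside $\mathrm{aff}(L\cup\{a\})$ and $\mathrm{aff}(L\cup\{b\})$ for each of the covering subspaces $L$.

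Fix $\varepsilon>0$. By compactness, there are finitely many closed sets $V_k$ whose interiors cover $Y$, and finite sets $p_k\subseteq X$, such that
$$d_H(p_k,F(y))<\varepsilon,\qquad p_k\cap O(y)=\emptyset,\qquad y\in V_k.$$
For $y\in V_k\cap V_l$, join each pair $(a,b)\in p_k\times p_l$ with $|a-b|<2\varepsilon$ by a broken line in $X\setminus O(y)$ that stays within $2\varepsilon$ of $a$. Together these lines form a path $\gamma:[0,1]\to\mathcal K(X)$ of finite sets from $p_k$ to $p_l$. It satisfies $d_H(\gamma(t),p_k)<2\varepsilon$ and avoids $O(y')$ for all $y'$ near $y$.

By the Lebesgue number lemma, there is $\delta>0$ with two properties. Every set of diameter less than $\delta$ lies in some $V_k$. If such a set lies in $V_k\cap V_l$, then one path as above avoids $O(y)$ for all of its points $y$.

Choose finitely many continuous functions $u_i:Y\to[0,1]$ such that $\max_iu_i\equiv1$ and each $W_i=\{u_i>0\}$ has diameter less than $\delta$. Choose $k(i)$ with $W_i\subseteq V_{k(i)}$. If $W_i\cap W_j\ne\emptyset$, let $\gamma_{ij}$ be a path as above from $p_{k(i)}$ to $p_{k(j)}$ that is valid on $W_i\cap W_j$. Otherwise let $\gamma_{ij}\equiv p_{k(i)}$. Define
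$$F'(y)=\bigcup_{i:\,u_i(y)\ge1/2}\ \bigcup_j\ \gamma_{ij}\big(\min\{2u_i(y)-1,\ 2u_j(y)\}\big).$$
Each term is finite, misses $O(y)$, and is within $3\varepsilon$ of $F(y)$. The graph of $F'$ is closed.

To check lower semicontinuity at $y$, note that the terms with $u_i(y)>1/2$ persist near $y$ and vary continuously. A term with $u_i(y)=1/2$ equals $p_{k(i)}$. This is also the value at $y$ of the persistent term with indices $(l,i)$, where $u_l(y)=1$. Thus $F'$ is continuous. For the last assertion, take the functions $u_i$ and the parametrizations of the broken lines piecewise linear. $\square$

**Theorem 4.1** *Let $r$ be an integer with $1\le r<\dim X\le\infty$. Then $\mathcal F_r(X)$ is open and dense in $\mathcal F(X)$, and it contains finite-valued maps. If $\dim X=\infty$, the maps with $x\notin\mathrm{co}\,F(x)$ for all $x$ form a dense $G_\delta$ set.*

*Proof.* Openness follows from compactness. For $c\in X$ and $\delta>0$, let $\mathcal B(c,\delta)$ be the set of $F\in\mathcal F(X)$ for which some $x$ is a convex combination
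$$x=\sum_{i=1}^k\lambda_ia_i,\qquad k\le r,\quad\lambda_1\ge\delta,\tag{4.1}$$
where all $a_i\in F(x)$, $|a_1-c|\le\delta$, and $|a_i-c|\ge4\delta$ for $i\ge2$. These sets are closed. As $c$ runs through a countable dense set and $\delta$ through the positive rationals, they cover the complement of $\mathcal F_r(X)$. We show that each of them has empty interior.

By Lemma 4.1 with $O=\emptyset$, it suffices to approximate a finite-valued $F$ by maps outside $\mathcal B(c,\delta)$. Let $Y$ be the graph of $F$. For $(x,a)\in Y$, let $O(x,a)$ consist of the points $a_1\in X$ for which (4.1) holds with some $a_2,\dots,a_k\in F(x)$. Then $O$ is closed. Each section lies in finitely many subspaces $\mathrm{aff}\{x,a_2,\dots,a_k\}$, of dimension at most $r-1\le\dim X-2$.

For $0<\varepsilon<\delta$, Lemma 4.1 gives a continuous finite-valued $G$ on $Y$ such that $G(x,a)$ is within $\varepsilon$ of $\{a\}$ and misses $O(x,a)$. Take a continuous $\chi:X\to[0,1]$ with $\chi(a)=1$ for $|a-c|\le2\delta$ and $\chi(a)=0$ for $|a-c|\ge3\delta$. Put
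$$F'(x)=\{a+\chi(a)(b-a):a\in F(x),\ b\in G(x,a)\}.$$
Then $F'\in\mathcal F(X)$ is within $\varepsilon$ of $F$. Points of $F'(x)$ at distance at least $4\delta$ from $c$ belong to $F(x)$. Those at distance at most $\delta$ belong to some $G(x,a)$. Hence $F'\notin\mathcal B(c,\delta)$.

Baire's theorem now gives both density assertions. Finite-valued members exist by openness and Lemma 4.1. $\square$

It remains to prescribe the cardinalities of the values. In the next three lemmas we fix $r\ge1$, put $n=2r+1$, and assume that $1\in\mathcal N$ and $r<h(\mathcal N)$. Thus at least $r+1$ members of $\mathcal N$ exceed $r$.

For a finite set $I$, write $\Pi=\Pi(I)$ and $\Pi_{\mathcal N}=\{\pi\in\Pi:|\pi|\in\mathcal N\}$. Let $\Theta$ be a covariant functor from $\Pi$ to abelian groups. We denote by $H_*(\Pi,\Pi_{\mathcal N};\Theta)$ the homology of the standard complex $\bigoplus_{\pi_0<\dots<\pi_i}\Theta(\pi_0)$, modulo the chains lying in $\Pi_{\mathcal N}$. It vanishes for constant $\Theta$, since both posets have a least element. Finally, put
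$$\Lambda(\pi)=\textstyle\bigwedge^r(\mathbb Z^\pi/\mathbb Z),$$
where $\mathbb Z^\pi$ is the group of integer functions on $I$ that are constant on the blocks of $\pi$.

**Lemma 4.2** *If $|I|>\max\mathcal N$, then $H_i(\Pi,\Pi_{\mathcal N};\Lambda)=0$ for $i\le r$.*

*Proof.* The chain groups are free of finite rank. It therefore suffices to prove the assertion after tensoring with an arbitrary field $\mathbb k$, and we keep the notation $\Lambda$.

Let $G$ be a finite graph with vertex set $\pi$, where loops and multiple edges are allowed. For a set $J$ of edges, let $\pi/J$ be obtained by merging the blocks joined by these edges. Define a complex by
$$K_i(G;\Theta)=\bigoplus_{|J|=i}\Theta(\pi/J),$$
with differential the alternating sum of the maps that omit one edge. We claim that for connected $G$,
$$H_i(K(G;\Lambda))=0,\qquad i<|\pi|-1-r.\tag{4.2}$$

If $G$ has a loop, the complex is the cone of an identity map and is exact. If $G$ is a tree, the differences along its edges are coordinates on $\mathbb k^\pi/\mathbb k$. The complex then splits into summands indexed by the $r$-element sets of edges. Each summand is the augmented chain complex of the simplex on the remaining edges, so it is exact when $|\pi|-1>r$. When $|\pi|-1\le r$, there is nothing to prove.

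In the remaining case, choose an edge $e$ on a cycle. There is an exact sequence of complexes
$$0\to K_*(G-e;\Lambda)\to K_*(G;\Lambda)\to K_{*-1}(G/e;\Lambda)\to0.$$
Both $G-e$ and $G/e$ are connected, and (4.2) follows by induction on the number of edges.

Let $P_\rho$ be the projective functor equal to $\mathbb k$ on $\{\pi\ge\rho\}$ and to zero elsewhere. Take a minimal projective resolution $R_*\to\Lambda$. Each $R_i$ is a sum of functors $P_\rho$, and the differentials have no nonzero components $P_\rho\to P_\rho$.

Let $G$ be the complete graph on $\pi$. The complex $K(G;P_\rho)$ is zero if $\rho\not\le\pi$, and is $\mathbb k$ in degree zero if $\rho=\pi$. If $\rho<\pi$, it is the augmented complex of a nonempty simplex and is exact. Since $K(G;\cdot)$ is an exact functor, the multiplicity of $P_\pi$ in $R_i$ equals $\dim H_i(K(G;\Lambda))$. By (4.2), $P_\pi$ occurs in $R_i$ only if $|\pi|\le r+1+i$.

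For such a summand,
$$H_j(\Pi,\Pi_{\mathcal N};P_\pi)=\widetilde H_{j-1}(\{\pi'\in\Pi_{\mathcal N}:\pi'\ge\pi\};\mathbb k).$$
If $|\pi|\in\mathcal N$, this group is zero. Otherwise, let $t$ be the number of members of $\mathcal N$ exceeding $|\pi|$. At most $i$ members lie strictly between $r$ and $|\pi|$, so $t\ge r+1-i$. By Lemma 2.2, the group vanishes unless $j=t$. Thus $H_j(\Pi,\Pi_{\mathcal N};R_i)=0$ for $i+j\le r$, and the spectral sequence of the resolution proves the lemma. $\square$

For a nonempty finite set $I$, put
$$V(I)=\{v\in(\mathbb R^n)^I:0\notin\mathrm{co}_r\,v(I)\}.$$
The space $B_r(I)$ is the $(r-1)$-skeleton of the simplex on $I$. Its augmented cochain complex is $\bigwedge^{\le r}\mathbb Z^I$, with differential the exterior product with the constant function $1$. Hence its reduced integral cohomology is concentrated in degree $r-1$, where it is naturally $\bigwedge^r(\mathbb Z^I/\mathbb Z)$.

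**Lemma 4.3** *The space $V(I)$ is simply connected. For $j\le n$, there are isomorphisms*
$$\widetilde H_j(V(I);\mathbb Z)\cong H^{n-1-j}(B_r(I);\mathbb Z),$$
*natural with respect to surjections of finite sets.*

*Proof.* Let $M=(\mathbb R^n)^I$, and extend each $v\in M$ affinely to $B_r(I)$. For a subcomplex $K\subseteq B_r(I)$, let $V_K$ be the open set of those $v$ that have no zero on $K$. The complement of $V(I)=V_{B_r(I)}$ is semialgebraic of codimension at least $n-r+1\ge3$. So $V(I)$ is simply connected.

Pull back a generator of $H^n(\mathbb R^n,\mathbb R^n\setminus\{0\})$ by the evaluation map on $(M,V_K)\times K$. The slant product with this class defines natural maps
$$\gamma_K:H_q(M,V_K)\to H^{n-q}(K).$$
We show that $\gamma_K$ is bijective for $q\le2n-2k-2$ whenever $\dim K\le k\le r-1$. This range includes $q=n+1$, and the target vanishes for $q>n$. So the assertion also gives surjectivity in all degrees.

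We use induction on $k$ and on the number of simplices. For $K=\emptyset$, both groups vanish. If $K$ is a simplex, evaluation at one vertex is a homotopy equivalence $V_K\to\mathbb R^n\setminus\{0\}$, because the values at the other vertices can be moved linearly to the value at that vertex. Then $\gamma_K$ is bijective in all degrees.

Otherwise, write $K=K'\cup\sigma$, where $\sigma$ is a maximal simplex and $K'\cap\sigma=\partial\sigma$. Then $V_K=V_{K'}\cap V_\sigma$ and $V_{K'}\cup V_\sigma\subseteq V_{\partial\sigma}$. Any $v$ in the difference of the last two sets vanishes at two distinct points of $K$. Distinct probability vectors are linearly independent, so this semialgebraic difference has codimension at least $2n-2k$. Consequently,
$$H_q(M,V_{K'}\cup V_\sigma)\cong H_q(M,V_{\partial\sigma}),\qquad q\le2n-2k-1.$$
Slant products commute up to sign with Mayer–Vietoris sequences (see Chapter 6 of [19]). Since $\dim\partial\sigma\le k-1$, the five lemma completes the induction. Finally, take $K=B_r(I)$ and use $H_{j+1}(M,V(I))=\widetilde H_j(V(I))$. $\square$

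For $\pi\in\Pi(I)$, we identify $V(\pi)$ with the closed subset of $V(I)$ consisting of the maps that are constant on blocks. Write $\|\Pi_{\mathcal N}\|$ for the order complex, and put
$$\mathcal E(I)=\{(\theta,v)\in\|\Pi_{\mathcal N}\|\times V(I):v\in V(\pi)\text{ for all }\pi\in\mathrm{supp}\,\theta\}.$$
A surjection $I\to I'$ induces embeddings $V(I')\to V(I)$ and $\mathcal E(I')\to\mathcal E(I)$, which commute with the projections.

**Lemma 4.4** *If $|I|>\max\mathcal N$, the projection $\mathcal E(I)\to V(I)$ is $n$-connected, that is, its relative homotopy groups vanish in degrees at most $n$.*

*Proof.* The space $\mathcal E(I)$ is the homotopy colimit of the simply connected spaces $V(\pi)$ over the contractible poset $\Pi_{\mathcal N}$. Hence it is simply connected. Let $\mathcal E'$ be the homotopy colimit over all of $\Pi$. Its projection to $V(I)$ is a homotopy equivalence, since $\Pi$ has a greatest element. The skeletal filtration gives a spectral sequence
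$$H_i\big(\Pi,\Pi_{\mathcal N};H_j(V(\cdot))\big)\Rightarrow H_{i+j}(\mathcal E',\mathcal E(I)).$$
By Lemma 4.3, the functor $H_j(V(\cdot))$ is constant for $j\le n$, $j\ne n-r$. For $j=n-r$, it has a constant subfunctor, possibly zero, with quotient $\Lambda$. By Lemma 4.2, all terms with $i+j\le n$ vanish. The relative Hurewicz theorem finishes the proof. $\square$

**Theorem 4.2** *Let $\mathcal N$ be a finite set of positive integers containing $1$. Let $1\le r<h(\mathcal N)$ and $\dim X\ge2r+2$. Then there is $F\in\mathcal F_r(X)$ such that the cardinality of every $F(x)$ belongs to $\mathcal N$.*

*Proof.* Put $n=2r+1$ and $Q=[-1,1]^n$. We start from an example with uncontrolled cardinalities, merge its branches by Lemma 4.4, and then separate the remaining branches in one extra dimension.

*Step* 1. Approximate the constant map $\{0\}$ by means of Theorem 4.1 and Lemma 4.1. This gives a finite-valued $F_0\in\mathcal F_r(Q)$ with polyhedral graph and with values in $\frac12Q$. Let $\Gamma$ be the disjoint union of more than $\max\mathcal N$ copies of this graph. Triangulate $\Gamma$ and $Q$ so that the projection $\Gamma\to Q$ is simplicial. It has finite fibres, so it is injective on each simplex.

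For a simplex $\sigma$ of $Q$, let $I_\sigma$ be the set of simplices of $\Gamma$ that project onto $\sigma$. We regard each $a\in I_\sigma$ as a section $a:\sigma\to\Gamma$. Over interior points of $\sigma$, these sections enumerate the fibre. For a face $\tau\subseteq\sigma$, the restriction $I_\sigma\to I_\tau$ is surjective, since $F_0$ is lower semicontinuous. Also, $|I_\sigma|>\max\mathcal N$.

Take a continuous $\chi:Q\to[0,1]$ equal to $1$ on $\frac12Q$ and to $0$ on $\partial Q$. On each copy of the graph, put $v(x,y)=x-\chi(x)y$. Then $v_\sigma(x)=(v(a(x)))_{a\in I_\sigma}$ lies in $V(I_\sigma)$. For $x\in\frac12Q$ this follows from $F_0\in\mathcal F_r(Q)$, and for other $x$ from $\chi(x)\,\mathrm{co}\,F_0(x)\subseteq\frac12Q$. The maps $v_\sigma$ are compatible with faces. For $x\in\partial Q$, all coordinates of $v_\sigma(x)$ equal $x$.

*Step* 2. By induction on $\dim\sigma$, we construct maps
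$$(\theta_\sigma,v'_\sigma):\sigma\to\mathcal E(I_\sigma)$$
and homotopies from $v'_\sigma$ to $v_\sigma$ in $V(I_\sigma)$, all compatible with faces. If $\sigma\subseteq\partial Q$, take the one-block partition, $v'_\sigma=v_\sigma$ and the constant homotopy. For any other $\sigma$, the data are already given on $\partial\sigma$. They extend over $\sigma$ by Lemma 4.4, since $\dim\sigma\le n$.

*Step* 3. For $x\in\sigma$, let $\pi_\sigma(x)$ be the finest partition in $\mathrm{supp}\,\theta_\sigma(x)$. Identify $a(x)$ with $b(x)$ when $a$ and $b$ lie in the same block of $\pi_\sigma(x)$. By compatibility with faces, this defines an equivalence relation on $\Gamma$. The relation is closed, because it says that $\theta_\sigma(x)$ gives weight zero to every partition separating $a$ from $b$.

The quotient $\Gamma'$ is therefore compact and Hausdorff, and its fibres $\Gamma'_x$ have cardinalities in $\mathcal N$. The mapping $x\mapsto\Gamma'_x$ is continuous, being a finite union of continuous sections on each closed simplex. The maps $v'_\sigma$ induce a continuous $v':\Gamma'\to\mathbb R^n$ with
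$$0\notin\mathrm{co}_r\,v'(\Gamma'_x)\quad(x\in Q),\qquad v'(\Gamma'_x)=\{x\}\quad(x\in\partial Q).\tag{4.3}$$

*Step* 4. We show that the maps $w\in C(\Gamma',\mathbb R^{n+1})$ that are injective on every fibre form a dense set. Regard $a,b\in I_\sigma$ as sections of $\Gamma'$. The set $\{x\in\sigma:a(x)\ne b(x)\}$ is a countable union of compact sets $K$. For each $K$, the condition that $w\circ a-w\circ b$ has no zero on $K$ is open.

This condition is also dense. Since $K\subset\mathbb R^n$, every continuous map $K\to\mathbb R^{n+1}$ has arbitrarily small perturbations that omit $0$. As $a(K)$ and $b(K)$ are disjoint, Tietze's theorem realizes such a perturbation by a small change of $w$ that vanishes on $b(K)$. Baire's theorem proves the assertion.

*Step* 5. Choose such a $w$ close to $(v',0)$. On the cube $Q'=Q\times[-1,1]$, put
$$T(x,z)=w(\Gamma'_x)+(0,z).$$
Then $T$ is continuous, and its values have cardinalities in $\mathcal N$. If $w$ is close enough, (4.3) and compactness give two further properties. First, $0\notin\mathrm{co}_rT(p)$ for all $p\in Q'$. Second, on the facet $p_i=\pm1$, the $i$th coordinate of each point of $T(p)$ is nonzero and has the sign of $p_i$.

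For small $\varepsilon>0$, the mapping $F_1(p)=p-\varepsilon T(p)$ therefore takes $Q'$ into itself and belongs to $\mathcal F_r(Q')$. Since $\dim X\ge n+1$, we may embed $Q'$ affinely in $X$. The composition of $F_1$ with the metric projection of $X$ onto $Q'$ is the required $F$. $\square$

Combining Theorems 3.1, 3.2, 4.1 and 4.2 with (2.2), we obtain the following result.

**Corollary 4.1** *Let $X$ be a compact convex subset of a Hilbert space, with $d=\dim X\ge1$. Consider all problems GVQVLIP on $X$ that satisfy* (A$_1$)–(A$_5$) *and have a continuous compact-valued $T$.*

(i) *If $1\in\mathcal N$ and $d\ge2h(\mathcal N)$, the least $r$ such that every problem with $T$ of type $\mathcal N$ has an $r$-strong solution is $h(\mathcal N)$.*

(ii) *If $d<\infty$, the least $r$ such that every problem has an $r$-strong solution is $d$.*

(iii) *If $d=\infty$, there is a problem that has no $r$-strong solution for any $r$.*

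*The same statements hold for the inclusion $x\in\mathrm{co}_rF(x)$ with $F\in\mathcal F(X)$.*

**Remark 4.1** If $1\in\mathcal N$ and $d<2h(\mathcal N)$, our results place the least $r$ in (i) between $\lfloor d/2\rfloor$ and $\min\{d,h(\mathcal N)\}$. We do not determine it in general in this range, and we do not claim that $h(\mathcal N)$ is optimal when $1\notin\mathcal N$.
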